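# COMPACTLY LIPSCHITZIAN PROGRAMMES THAT SATISFY ROBINSON'S CONDITION EVERYWHERE AND HAVE NO MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

Glover proved that a generalised Robinson condition yields Karush-Kuhn-Tucker multipliers for a locally compactly Lipschitzian constraint $b-f(x)\in S$, when $S$ is a closed convex cone with interior in a separable reflexive space $Y$. We determine how far the hypothesis on the cone can be relaxed. Unless $S+E=Y$ for some finite dimensional subspace $E$, there are a linear objective and a Lipschitz, continuously Gâteaux differentiable $f$ with everywhere surjective derivative such that every point $a$ is a minimiser for $b=f(a)$ and no point has a multiplier. If $S-S$ has infinite codimension, such a programme can be solvable, and without multipliers, for every right-hand side $b$. The domain is $\ell_2$ when $Y$ is a Hilbert space and $\ell_1$ in general. For separable domains both thresholds are exact, and we also find the threshold for arbitrary locally Lipschitz constraints.

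## 0. INTRODUCTION

For continuously Fréchet differentiable constraints, Robinson's regularity condition gives Karush-Kuhn-Tucker (KKT) multipliers whatever the constraint cone $S$ may be [21, 23]. Glover [12] formulated this condition with Ralph's generalised Jacobian [20] and proved a KKT theorem for Thibault's locally compactly Lipschitzian mappings [22], assuming that $S$ has interior points. That assumption excludes operator equations and the positive cones of the infinite dimensional spaces $\ell_p$ and $L_p$, $1<p<\infty$. He also obtained metric regularity when the condition holds uniformly and the Jacobian is upper semi-continuous in norm. Later work replaced interiority by the compactly epi-Lipschitzian property or by sequential normal compactness (see [3, 15, 18]). These hypotheses still exclude the cones just mentioned.

It is known that calculus can fail at a particular point when the derivative is continuous only in the strong operator topology. Adams, Kotecký and Müller [1, Proposition D.33] and Hamamdjiev and Zlateva [14, Example 4.1] give such mappings of Hilbert space which have derivative $I$ at the origin and are not invertible near it. The latter example builds on one of Averbukh and Smolyanov, and related examples occur in scale calculus [11]. These examples leave open whether the multiplier rule survives at most points, or for most right-hand sides. There is some reason to expect that it does. If such a derivative is invertible everywhere, Baire's theorem and Ekeland's inverse function theorem [10] make the mapping open on a dense open set. Moreover, for finitely many inequalities Clarke [5] showed that most right-hand sides give normal problems.

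We show that the rule can fail everywhere. The main construction (Theorem 1) is a Lipschitz mapping which sends bounded sets to relatively compact sets, although its Gâteaux derivative is strongly continuous and surjective at every point. In Hilbert space the kernel of the derivative has dimension at most one, which is best possible.

For separable reflexive $Y$, this leads to failure of the multiplier rule at every point for each cone which is not compactly epi-Lipschitzian. It leads to failure for every right-hand side when $S-S$ has infinite codimension (Theorem 2). When $S-S$ has finite codimension the second kind of failure is impossible. For a locally compactly Lipschitzian programme with finite value function, the Fritz John conditions then hold at all global solutions for a dense set of right-hand sides (Theorem 5). For the positive cones above, "dense" cannot be improved to "non-meagre". Finally, Theorems 3 and 4 identify the cones for which the compactly Lipschitzian hypothesis can be dropped.

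Theorem 3 is essentially known and is proved because we need it in a particular form. To our knowledge the other theorems are new.

## 1. MAIN RESULTS

All spaces are real, $X$ is a separable Banach space, and $Y$ is a separable reflexive Banach space. Duals are written $X'$, $Y'$, and $B$ is the closed unit ball of the space in question. We use the notation and elementary calculus of Clarke [6].

For a locally Lipschitz $f:X\to Y$, Ralph's generalised Jacobian is
$$\partial f(a)=\{A\in L(X,Y):\lambda Au\le(\lambda f)^\circ(a,u)\text{ for all }\lambda\in Y',\ u\in X\}.$$
It satisfies $\partial(\lambda f)(a)=\lambda\partial f(a)$ for each $\lambda\in Y'$ (see [20, 12]).

We need only one property of locally compactly Lipschitzian mappings, namely [12, Theorem 1]: they have *weak\* closed subgradients*. This means that $\xi\in\partial(\lambda f)(x)$ whenever there are sequences with $\xi_k\in\partial(\lambda_kf)(x_k)$, $x_k\to x$ in norm, and $\lambda_k\to\lambda$, $\xi_k\to\xi$ weak\*.

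**DEFINITION:** A Lipschitz mapping $f:X\to Y$ is $C^1_G$ if it is Gâteaux differentiable everywhere and $x\mapsto f'(x)u$ is norm continuous for each $u\in X$.

For such a mapping,
$$t^{-1}[f(x+tu)-f(x)]=f'(a)u+\int_0^1\big(f'(x+stu)-f'(a)\big)u\,ds.$$
The integral is $O(\|u\|)$ uniformly, and for fixed $u$ it tends to zero as $t\downarrow0$, $x\to a$. Thus $f$ is locally compactly Lipschitzian in the sense of [12], the compact set attached to $u$ being $\{f'(a)u\}$. Also $\partial f(a)=\{f'(a)\}$.

**LEMMA 1.** *Let $p\in\{1,2\}$ and let $g:\ell_p\to Y$ be continuous, with continuous partial derivatives $D_jg$. Suppose that $\|\sum_ju_jD_jg(x)\|\le L\|u\|$ for all $x$ and all finitely supported $u$. Then $g$ is Lipschitz and $C^1_G$, and $g'(x)u=\sum_ju_jD_jg(x)$.*

**PROOF:** The sum extends to an operator $A(x)$ of norm at most $L$. Approximating $u$ by finitely supported vectors shows that $x\mapsto A(x)u$ is continuous. The identity $g(x+u)-g(x)=\int_0^1A(x+su)u\,ds$ holds for finitely supported $u$, and hence by continuity for all $u$. The assertions follow from it. □

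The next constructions use rapid oscillations of small amplitude, a familiar source of unusual Gâteaux derivatives (compare [8]). In part (a) we repeatedly corrugate a hypersurface along its normal, in the spirit of Nash and Kuiper [16], using a new variable and a new dimension at each step.

**THEOREM 1.** *Let $p=1$, or let $p=2$ and $Y$ be an infinite dimensional Hilbert space. There is a Lipschitz $C^1_G$ mapping $G:\ell_p\to Y$ which sends bounded sets to relatively compact sets and for which $G'(x)$ is surjective at every $x$. When $p=2$ we may also require $\dim\ker G'(x)\le1$ for every $x$.*

**PROOF:** (a) *The case $p=2$.* Let $e_0,e_1,\dots$ be an orthonormal basis of $Y$, and write $x=(x_0,x_1,\dots)$. For $n\ge1$ we choose inductively a number $\varepsilon_n>0$ and a smooth periodic function $\theta_n:\mathbb R\to(-\pi/2,\pi/2)$. First take $\varepsilon_n$ so that
$$\varepsilon_n\Big(1+\sum_{1\le j<n}\|\theta_j'\|_\infty\Big)\le2^{-n-2}.\tag{1}$$
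Then take $\theta_n$ odd, of period $\varepsilon_n$, and such that the mean value of $\cos\theta_n$ is at most $\varepsilon_n$. A smoothed square wave of height close to $\pi/2$ will do. Put
$$\alpha_n(s)=-\int_0^s\sin\theta_n,\qquad\beta_n(s)=\int_0^s\cos\theta_n.$$
Since $\sin\theta_n$ has mean zero, $|\alpha_n(s)|\le\varepsilon_n$. Also $|\beta_n(s)|\le\varepsilon_n(1+|s|)$.

Abbreviate $\theta_n(x_n)$ to $\theta_n$. Define vectors depending on $x$ by $w_0=e_0$ and
$$w_n=\cos\theta_n\,w_{n-1}+\sin\theta_n\,e_n,\qquad v_n=-\sin\theta_n\,w_{n-1}+\cos\theta_n\,e_n.$$
By induction, $v_1,\dots,v_n,w_n$ is an orthonormal basis of $Y_n=\operatorname{span}\{e_0,\dots,e_n\}$ which depends only on $x_1,\dots,x_n$, and
$$D_jw_n=\theta_j'(x_j)\Big(\prod_{j<i\le n}\cos\theta_i\Big)v_j\qquad(1\le j\le n).\tag{2}$$
Set $c_n(x)=\alpha_n(x_n)+\varepsilon_n\tanh x_0$, so that $|c_n|\le2\varepsilon_n$, and define
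$$G(x)=\sum_{n\ge1}\big(c_n(x)\,w_{n-1}+\beta_n(x_n)\,e_n\big).$$
The $n$th term lies in $Y_n$ and has norm at most $\varepsilon_n(3+\|x\|)$. Hence $G$ is continuous and sends bounded sets to relatively compact sets.

By (1) and (2), each termwise differentiated series converges uniformly. We obtain continuous partial derivatives
$$D_0G(x)=\operatorname{sech}^2x_0\sum_{n\ge1}\varepsilon_nw_{n-1},\qquad D_jG(x)=\rho_j(x)v_j\quad(j\ge1),$$
where
$$\rho_j(x)=1+\theta_j'(x_j)\sum_{n>j}c_n(x)\prod_{j<i<n}\cos\theta_i.$$
By (1), $\|D_0G\|\le1/4$ and $|\rho_j-1|\le1/4$. The $v_j$ are orthonormal, so Lemma 1 applies. Furthermore $G'(x)$ maps the hyperplane $\{u:u_0=0\}$ isomorphically onto the closed span of the $v_j$. Therefore $G'(x)$ has closed range and a kernel of dimension at most one.

Let $y$ be orthogonal to this range, and put $\gamma_n=\langle y,w_n\rangle$. Since $y$ is orthogonal to $v_1,\dots,v_n$, its projection on $Y_n$ is $\gamma_nw_n$. Taking the inner product with $w_{n-1}$ gives $\gamma_{n-1}=\gamma_n\cos\theta_n$. Every cosine is positive, so the $\gamma_n$ are all positive, all negative or all zero. Orthogonality to $D_0G(x)$ gives $\sum\varepsilon_n\gamma_{n-1}=0$. Hence all the $\gamma_n$ vanish and $y=0$. Thus $G'(x)$ is surjective.

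(b) *The case $p=1$.* Let $(y_n,z_n)_{n\ge1}$ be dense in $B\times B\subseteq Y\times Y$ and put
$$g(x)=\sum_{n\ge1}2^{-n}\big(\sin(2^nx_n)\,y_n-\cos(2^nx_n)\,z_n\big).$$
This mapping has relatively compact range. Since $D_ng(x)=\cos(2^nx_n)y_n+\sin(2^nx_n)z_n$, Lemma 1 applies with $L=2$.

Fix $x$ and let $A=g'(x)$. We claim that the range of $A$ has codimension at most one. If $\|\mu A\|\ge\|\mu\|/2$ for all $\mu\in Y'$, then $A$ is surjective. Otherwise choose unit vectors $\mu\in Y'$ and $y\in Y$ with $\|\mu A\|<1/2$ and $\mu(y)=1$.

Let $\nu$ be any unit functional with $\nu(y)=0$. Choose $z_0\in B$ with $\nu(z_0)=1$ and put $z=(z_0-\mu(z_0)y)/2$. Then $z\in B$, $\mu(z)=0$ and $\nu(z)=1/2$. By density and the compactness of the circle, the closure of $A(B)$ contains $\cos\theta\,y+\sin\theta\,z$ for some $\theta$. Applying $\mu$ gives $|\cos\theta|<1/2$, and applying $\nu$ then gives $\|\nu A\|\ge1/4$. Consequently $A$ followed by the quotient map onto $Y/\mathbb Ry$ is surjective. This proves the claim. An operator range of finite codimension is closed, so $A$ has closed range.

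The operator $Jz=\sum2^{-n}z(n)\,y_n$ from $\ell_1$ to $Y$ is compact and has dense range. Put $G(x,z)=g(x)+Jz$ on $\ell_1\times\ell_1\cong\ell_1$. The range of $G'(x,z)$ is the sum of a closed subspace of finite codimension and a dense subspace, so it is $Y$. □

The dimension of the kernel in Theorem 1 has to vary, as the following observation shows.

**PROPOSITION 1.** *Let $f:X\to Y$ be Lipschitz and $C^1_G$. Suppose that on a nonempty open set $U$ the derivative is surjective and its kernel has constant finite dimension $m$. Then $f'$ has uniformly bounded right inverses on a nonempty open subset of $U$.*

**PROOF:** Fix a countable subset of $X'$ which separates points, and list as $T_1,T_2,\dots$ the operators $X\to\mathbb R^m$ whose components belong to it. For $x\in U$, the operator $(f'(x),T_j):X\to Y\times\mathbb R^m$ is bijective whenever it is injective, and it is injective for some $j$. Hence the relatively closed sets
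$$\{x\in U:\|u\|\le k(\|f'(x)u\|+\|T_ju\|)\text{ for all }u\},\qquad j,k\in\mathbb N,$$
cover $U$. One of them has interior. There $y\mapsto(f'(x),T_j)^{-1}(y,0)$ is a right inverse of norm at most $k$. □

**REMARK.** Ekeland [10, Theorem 2] proved the following. Let $f$ be continuous and Gâteaux differentiable, and let $f'$ have right inverses of norm at most $k$ throughout $x+RB$. Then
$$\operatorname{dist}(x,f^{-1}(y))\le2k\|y-f(x)\|\quad\text{whenever }\|y-f(x)\|<R/k.\tag{3}$$
The range of a mapping as in Proposition 1 therefore has interior. In infinite dimensions the range of $G$ is meagre. So the bound $\dim\ker G'(x)\le1$ cannot be lowered to zero.

To treat all right-hand sides at once we need one more mapping. The device of cutting off a coordinate according to the size of the tail is taken from Moulis [19].

**LEMMA 2.** *For $p\in\{1,2\}$ there is a Lipschitz $C^1_G$ mapping $\Phi:\mathbb R\times\ell_p\to\ell_p$ such that $\Phi(0,y)=y$, and $\Phi(t,y)$ is finitely supported whenever $t\ne0$.*

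**PROOF:** The space $\ell_p$ has an equivalent Gâteaux smooth norm [7, Chapter II], whose derivative is norm-to-weak\* continuous off the origin. Composing this norm with a smooth cut-off gives a Lipschitz $C^1_G$ function $\chi:\ell_p\to[0,1]$ which equals $1$ near the origin and vanishes outside $B$. Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $L$ be a Lipschitz constant for both functions.

Write $T_ny=(0,\dots,0,y_n,y_{n+1},\dots)$ for $n\ge1$. For $s>0$ define $R(s,y)$ by its coordinates
$$R_n(s,y)=\eta(ns)\,\chi(T_ny/s)\,y_n.$$
Each $(s,y)$ has a neighbourhood on which $R_n=y_n$ for all sufficiently large $n$. Thus $y-R(s,y)$ has locally only finitely many nonzero coordinates. In particular $R$ is continuous and has a strongly continuous Gâteaux derivative.

Let $m$ be the least integer with $ms\ge1$ and $\|T_my\|\le s$. For $n<m$ the function $R_n$ vanishes near $(s,y)$. For $n\ge m$ we have
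$$|D_yR_n\,u|\le|u_n|+\frac Ls\|T_mu\|\,|y_n|,\qquad|D_sR_n|\le\Big(n|\eta'(ns)|+\frac{L\|T_ny\|}{s^2}\Big)|y_n|\le\frac{3L}s|y_n|.$$
The last step uses the fact that $\eta'(ns)=0$ unless $n\le2/s$. Taking norms over $n\ge m$ gives
$$\|R\|\le s,\qquad\|D_yR\,u\|\le(1+L)\|T_mu\|,\qquad\|D_sR\|\le3L.\tag{4}$$

Put $s(t)=t^2/(1+t^2)$. Define $\Phi(0,y)=y$, and $\Phi(t,y)=y-R(s(t),y)$ for $t\ne0$. Since $\|\Phi(t,y)-y\|\le t^2$, the mapping $\Phi$ is differentiable at $(0,y)$ with derivative $(\tau,u)\mapsto u$. By (4) the derivative of $\Phi$ is bounded, so $\Phi$ is Lipschitz. As $t\to0$ we have $m\ge1/s(t)\to\infty$ and $s'(t)\to0$. Hence (4) gives $\Phi'(t,y)(\tau,u)\to u$ uniformly in $y$, and $\Phi$ is $C^1_G$. □

## 2. APPLICATION TO OPTIMISATION

Let $S\subseteq Y$ be a closed convex cone with dual cone $S^*=\{\lambda\in Y':\lambda\ge0\text{ on }S\}$. Let $C\subseteq X$ be closed and convex, and let $h:X\to\mathbb R$ and $f:X\to Y$ be locally Lipschitz. For $b\in Y$ consider
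$$\text{Minimise }h(x)\quad\text{subject to}\quad b-f(x)\in S,\ x\in C.\tag{P$_b$}$$
A feasible point $a$ satisfies the *Fritz John conditions* if there is a nonzero pair $(\tau,\lambda)\in\mathbb R_+\times S^*$ with
$$0\in\tau\partial h(a)+\partial(\lambda f)(a)+N_C(a),\qquad\lambda(f(a)-b)=0.\tag{5}$$
It satisfies the *KKT conditions* if we can take $\tau=1$. The generalised Robinson condition of [12] is
$$0\in\operatorname{int}\big(f(a)-b+A(T_C(a))+S\big)\quad\text{for every }A\in\partial f(a).\tag{RRC}$$
Theorem 5 of [12] states that (RRC) implies the KKT conditions at a local solution when $f$ is locally compactly Lipschitzian and $\operatorname{int}S\ne\emptyset$.

**DEFINITION:** We consider three conditions on the cone.

- **(S1)** $S^*\cap B$ is norm compact.
- **(S2)** $S+E=Y$ for some finite dimensional subspace $E$.
- **(S3)** $S-S+E=Y$ for some finite dimensional subspace $E$.

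Condition (S2) is the compactly epi-Lipschitzian property for cones. Part (a) of the next lemma is known (see [3]).

**LEMMA 3.** *(a) Condition (S2) holds if and only if no sequence of unit vectors in $S^*$ is weak\* null. In particular (S1) ⇒ (S2) ⇒ (S3).*

*(b) Let $T=S$ and suppose that (S2) fails, or let $T=S-S$ and suppose that (S3) fails. If $M$ is contained in a $\sigma$-compact subset of $Y$, then $T+\operatorname{span}M$ is meagre and Haar null.*

**PROOF:** (a) If $S+E=Y$, the closed convex set $S+(E\cap B)$ is absorbing, so it contains a ball $\rho B$. Hence $\|\lambda|_E\|\ge\rho\|\lambda\|$ for $\lambda\in S^*$, which excludes weak\* null unit sequences.

Conversely, suppose that (S2) fails. Take increasing finite dimensional subspaces $E_n$ with dense union. The closed convex set $S+(E_n\cap nB)$ does not contain $B$, so some unit functional $\lambda_n$ is at least $-1$ on it. Then $\lambda_n\in S^*$ and $\|\lambda_n|_{E_n}\|\le1/n$. Thus $(\lambda_n)$ is weak\* null.

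(b) We have $T=\bigcup_nnD$, where $D$ is the weakly compact convex set $S\cap B$ or $(S\cap B)-(S\cap B)$ respectively. Also $\operatorname{span}M$ is covered by an increasing sequence of compact convex sets $K_n$. So the closed convex sets $nD+K_n$ cover $T+\operatorname{span}M$.

Suppose that $y+2\rho B\subseteq nD+K_n$ with $\rho>0$. Choose a polytope $P$ with $K_n\subseteq P+\rho B$. Comparing support functions gives $y+\rho B\subseteq nD+P$. Then $T+\operatorname{span}(P\cup\{y\})=Y$, contrary to hypothesis.

Hence each $nD+K_n$ has empty interior. In a separable reflexive space, a closed convex set with empty interior is Haar null [17], and Haar null sets are stable under countable unions [2, Chapter 6]. □

**EXAMPLE.** Every cone in a finite dimensional space satisfies (S1), and every cone with interior satisfies (S2). The Lorentz cone $\{(r,y)\in\mathbb R\times\ell_2:r\ge\|y\|\}$ satisfies (S2) but not (S1). The positive cones of $\ell_q$ and $L_q[0,1]$, $1<q<\infty$, satisfy (S3) but not (S2). The cone $\{0\}$ in an infinite dimensional space fails (S3).

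**DEFINITION:** Put $p=2$ if $Y$ is a Hilbert space and $p=1$ otherwise. A *model* is a choice of data in which

- $X=\mathbb R\times\ell_p$ and $h(t,x)=t$;
- $C$ is either $X$ or $\{(t,x):t\ge-1\}$;
- $f$ is Lipschitz and $C^1_G$, and its partial derivative $D_xf(t,x)$ is surjective at every point.

In a model, $f$ is locally compactly Lipschitzian and (RRC) holds at every feasible point for every $b$. The uniform version of (RRC) in [12] holds too, by the open mapping theorem, since the Jacobian is a singleton.

On the other hand, *in a model the Fritz John conditions hold at no interior point of $C$*. Indeed, the $x$-component of (5) reads $\lambda D_xf(a)=0$. This forces $\lambda=0$, and the $t$-component then gives $\tau=0$.

**THEOREM 2.** *(a) If (S2) fails, there is a model with $C=X$ in which every $a\in X$ is a global solution of $(\mathrm P_{f(a)})$. If $Y$ is a Hilbert space, we may also require $\dim\ker f'(a)\le2$ for all $a$.*

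*(b) If (S2) fails, there is a model in which $(\mathrm P_b)$ has a global solution for every $b\in Y$, while for all $b$ outside a meagre Haar null set no feasible point satisfies the Fritz John conditions.*

*(c) If (S3) fails, there is a model with $C=X$ in which, for every $b\in Y$, the problem $(\mathrm P_b)$ has a global solution, every feasible point is a local solution, and no feasible point satisfies the Fritz John conditions.*

**PROOF:** In each case $Y$ is infinite dimensional. Let $G$ be given by Theorem 1.

(a) Let $Z=\operatorname{span}G(\ell_p)$. By Lemma 3(b) there is $y_0\in Y$ such that neither $y_0$ nor $-y_0$ belongs to the cone $S+Z$. Put
$$f(t,x)=G(x)+ty_0.$$
This defines a model, and $\dim\ker f'(t,x)=1+\dim\ker G'(x)$. Let $a=(t_0,x_0)$. If $(t,x)$ is feasible for $b=f(a)$, then $(t_0-t)y_0\in S+Z$, so $t=t_0$. Thus $h$ is constant on the feasible set, and $a$ is a global solution.

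(b) Let $Q:\ell_p\to Y$ be a bounded linear surjection and put $Kz=Q((2^{-n}z_n)_n)$. The operator $K$ is compact, and its range contains $Qy$ for every finitely supported $y$. Identify $\ell_p$ with $\ell_p\times\ell_p\times\ell_p$. With $\Phi$ as in Lemma 2, put
$$f(t,y,x,z)=Q\Phi(t,y)+G(x)+Kz,\qquad C=\{t\ge-1\}.\tag{6}$$
This is a model because $G'(x)$ is surjective. The range of $f(0,\cdot)$ is $Y$. For every $t\ne0$ the range of $f(t,\cdot)$ is the same set
$$M=G(\ell_p)+K(\ell_p),$$
which is contained in a $\sigma$-compact set.

If $b\in M+S$, there is a feasible point with $t=-1$, and it is a global solution. If $b\notin M+S$, there are feasible points and all of them have $t=0$. They are global solutions and lie in the interior of $C$, so they fail (5). By Lemma 3(b), $M+S$ is meagre and Haar null.

(c) By Lemma 3(b) we can choose $y_0$ outside the subspace $S-S+\operatorname{span}M$. Add $ty_0$ to the mapping in (6) and take $C=X$. For every $b$ there is a feasible point with $t=0$. If two feasible points have nonzero first coordinates $t$ and $t'$, then $(t-t')y_0\in S-S+\operatorname{span}M$, so $t=t'$.

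Hence $h$ takes at most two values on the nonempty feasible set. Its minimum is therefore attained, and by continuity every feasible point is a local solution. None satisfies (5), since $C=X$. □

**REMARK.** The other consequences drawn from Robinson's condition in [12] also fail at every point of the model in (a). Take $a\in X$ and $b=f(a)$, and let $F$ be the feasible set. There is a vector $d=(1,u)\in\ker f'(a)$, and as $s\downarrow0$,
$$\operatorname{dist}(a+sd,F)\ge s,\qquad\operatorname{dist}(b-f(a+sd),S)=o(s).$$
So the system is neither metrically regular nor locally solvable at $a$. For these cones, the norm upper semi-continuity used in [12] to obtain those two properties cannot be weakened to continuity in the strong operator topology.

**REMARK.** For $S=\{0\}$ and $C=X$, the bound $2$ in (a) is the least which permits failure at every point. Suppose that $f$ is Lipschitz and $C^1_G$, with $f'$ everywhere surjective and $\dim\ker f'\le1$. We show that every nonempty open set $U$ contains a point at which the KKT conditions are necessary for every $h$.

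If $f'(a)$ is invertible for some $a\in U$, the KKT conditions hold at $a$ for every $h$. Otherwise Proposition 1 gives an open subset of $U$ on which (3) applies. For $a$ in that subset and $u\in\ker f'(a)$, the equation $f(x)=f(a)$ has solutions $x=a+su+o(s)$. If $a$ is a local solution, it follows that $h^\circ(a,\cdot)\ge0$ on $\ker f'(a)$. By the Hahn-Banach theorem some element of $\partial h(a)$ vanishes on this kernel, and so has the form $-\lambda f'(a)$.

We now show that the hypotheses on $S$ in Theorem 2 are exact. Cases (i) and (ii) below are versions of known multiplier rules (see [15, 18]), and we prove them by Clarke's method [5]. Case (iii) uses the fixed point method of Halkin [13].

**THEOREM 3.** *Assume (S2), and let $a$ be a local solution of $(\mathrm P_b)$ at which (RRC) holds. Then the KKT conditions hold at $a$ in each of the following cases:*

*(i) $f$ has weak\* closed subgradients, for instance because it is locally compactly Lipschitzian;*

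*(ii) $S$ satisfies (S1);*

*(iii) $f$ is Gâteaux differentiable at $a$.*

*In cases (i) and (ii) the Fritz John conditions hold without (RRC).*

**PROOF:** *Cases (i) and (ii).* Renorm $Y$ so that $Y'$ is locally uniformly convex [7, Chapter II], and put
$$\psi(y)=\max\{\mu(y-b):\mu\in S^*\cap B\}.$$
This function is convex, Lipschitz and nonnegative, and it vanishes exactly when $b-y\in S$. Its subgradients at $y$ are the maximising functionals.

Suppose that $\psi(y)>0$ and $\mu\in\partial\psi(y)$, so that $\|\mu\|=1$. If $y_n\to y$ and $\mu_n\in\partial\psi(y_n)$, then
$$\|\mu_n+\mu\|\,\psi(y)\ge(\mu_n+\mu)(y-b)\to2\psi(y),$$
and hence $\mu_n\to\mu$ in norm. Thus $\psi-\mu$ has arbitrarily small Lipschitz constant near $y$. It follows that $\partial(\psi\circ f)(x)=\partial(\mu f)(x)$ whenever $f(x)=y$.

The functions $\varphi_k=\max\{h-h(a)+k^{-2},\,\psi\circ f\}$ are positive on a fixed closed neighbourhood of $a$ in $C$, and $\varphi_k(a)=k^{-2}$. Ekeland's principle [9] gives points $x_k$ with $\|x_k-a\|\le1/k$ which minimise $\varphi_k+k^{-1}\|\cdot-x_k\|$ on that neighbourhood. If $\psi\circ f$ is active in the maximum at $x_k$, it is positive there. For large $k$, the sum and maximum rules therefore give $\tau_k\ge0$ and $\lambda_k\in S^*$ with
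$$\tau_k+\|\lambda_k\|=1,\qquad\lambda_k(f(x_k)-b)\ge0,$$
$$0\in\tau_k\partial h(x_k)+\partial(\lambda_kf)(x_k)+N_C(x_k)+k^{-1}B.$$

The elements selected from the first two sets are bounded, and hence so are those selected from the third. Pass to a subsequence along which these elements and $(\tau_k,\lambda_k)$ all converge weak\*. The limit $(\tau,\lambda)$ is nonzero by Lemma 3(a). We have $\lambda(f(a)-b)\ge0$, and feasibility gives equality.

The terms $\partial h$ and $N_C$ pass to the limit. In case (i) the remaining term does so by hypothesis. In case (ii) we have $\lambda_k\to\lambda$ in norm, and we use
$$\partial(\lambda_kf)(x_k)\subseteq\partial(\lambda f)(x_k)+L\|\lambda_k-\lambda\|B,$$
where $L$ is a local Lipschitz constant of $f$. This proves (5).

If $\tau=0$, then $-\lambda A\in N_C(a)$ for some $A\in\partial f(a)$. The nonzero functional $\lambda$ is then nonnegative on $f(a)-b+A(T_C(a))+S$. As in [12], this contradicts (RRC).

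*Case (iii).* Put $A=f'(a)\in\partial f(a)$ and $y_0=f(a)-b\in-S$. We first find a polytope $P$ and $\rho>0$ with
$$0\in P\subseteq C-a,\qquad\rho B\subseteq y_0+A(P)+S.\tag{7}$$
Take increasing polytopes $P_n\ni0$ whose union is dense in $C-a$. If (7) fails for all of them, there are unit functionals $\lambda_n$ which are at least $-1/n$ on $y_0+A(P_n)+S$. They belong to $S^*$. By Lemma 3(a), a subsequence has a nonzero weak\* limit $\lambda\in S^*$, which is nonnegative on $y_0+A(C-a)$. Hence $\lambda(y_0)=0$ and $\lambda A\ge0$ on $T_C(a)$. This contradicts (RRC), so (7) holds.

Let $u\in C-a$ satisfy $y_0+Au\in-S$, and fix $\theta\in(0,1)$. For $c\in P$ and $t\in(0,1)$ put $x_t(c)=a+t((1-\theta)u+\theta c)\in C$. Then
$$f(x_t(c))-b=(1-t)y_0+t(1-\theta)(y_0+Au)+t\theta\big(y_0+Ac+r_t(c)\big),$$
where $r_t$ is continuous. Since $f$ is locally Lipschitz and $P$ is compact, $r_t\to0$ uniformly on $P$ as $t\downarrow0$. For small $t$, (7) shows that
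$$c\mapsto\{c'\in P:y_0+Ac'+r_t(c)\in-S\}$$
has nonempty convex values. It has closed graph, so Kakutani's theorem gives a fixed point $c_t$. The point $x_t(c_t)$ is feasible and lies within $t\theta\max_{c\in P}\|c-u\|$ of $a+tu$. Letting $t\downarrow0$ and then $\theta\downarrow0$ gives $h^\circ(a,u)\ge0$.

The convex function
$$q(y)=\inf\{h^\circ(a,u):u\in C-a,\ y_0+Au+y\in-S\}$$
therefore has $q(0)=0$. By (7) it is bounded above on $\rho B$, so it has a subgradient $\lambda$ at $0$. This means that
$$h^\circ(a,u)+\lambda(y_0+Au+s)\ge0\qquad(u\in C-a,\ s\in S).$$
Taking $u=0$ gives $\lambda\in S^*$ and $\lambda(y_0)=0$. Taking $s=0$ and applying the convex sum rule gives $0\in\partial h(a)+\lambda A+N_C(a)$. □

A locally Lipschitz mapping $X\to Y$ is Gâteaux differentiable outside an Aronszajn null set [2, Theorem 6.42]. Under (S2), case (iii) therefore confines the failure of the multiplier rule to a null set depending only on $f$. The next result shows that, unless (S1) holds, any null set of the line can occur as a factor of the set of failures. In particular that set can be residual.

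**THEOREM 4.** *Suppose that $S+E=Y$ with $E$ finite dimensional, and that (S1) fails. Let $N\subseteq\mathbb R$ be Lebesgue null, and put $X=C=\mathbb R\times E$. There is a Lipschitz $f:X\to Y$ for which (RRC) holds at every feasible point for every $b$, and which has the following property. For each $a\in N\times E$ there is a convex Lipschitz $h$ such that $a$ solves $(\mathrm P_{f(a)})$ and fails the KKT conditions.*

**PROOF:** Since (S1) fails, there are $\delta>0$ and $\lambda_n\in S^*\cap B$ with $\lambda_n\to\lambda$ weak\* and $\|\lambda_n-\lambda\|>\delta$. Choose $z_n\in B$ with $(\lambda_n-\lambda)(z_n)>\delta$. We may assume that $z_n\to z$ weakly. The vectors $y_n=4(z_n-z)/\delta$ are weakly null, and $\liminf\lambda_n(y_n)\ge4$.

After discarding finitely many terms we have $\lambda_n(y_n)\ge3$ and $|\lambda(y_n)|<1$. A further subsequence, indexed from $0$, has $|\lambda_n(y_m)|\le1$ for $m\ne n$. Then $\xi_k=y_k+y_{k+1}$ is weakly null and
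$$\lambda_{k+1}(\xi_k)\ge2,\qquad\lambda_{k+1}(\xi_{k+1})\ge2.$$
Put $L=\sup\|\xi_k\|$ and $\eta=1/(L+2)$.

Let $U_0=\mathbb R$. Given an open set $U_k\supseteq N$, put $d_k(s)=\min\{1,\operatorname{dist}(s,\mathbb R\setminus U_k)\}$. Since $1/d_k$ is locally integrable on $U_k$, there is an open set $U_{k+1}$ with
$$N\subseteq U_{k+1}\subseteq U_k,\qquad\int_{U_{k+1}}\frac{ds}{d_k(s)}\le2^{-k}\eta.$$
The measures $|U_k|$ tend to zero. If an interval $I$ is not contained in $U_k$, then $d_k\le|I|$ on $I$, and so $|I\cap U_{k+1}|\le\eta|I|$.

Let $\gamma:\mathbb R\to Y$ be an indefinite integral of the function equal to $\xi_k$ on $U_k\setminus U_{k+1}$. Given $t<s$, let $k$ be the largest index with $[t,s]\subseteq U_k$. Then $U_{k+2}$ occupies at most a fraction $\eta$ of $[t,s]$, and
$$\lambda_{k+1}(\gamma(s)-\gamma(t))\ge\big(2(1-\eta)-L\eta\big)(s-t)=s-t.\tag{8}$$
For $\mu\in Y'$, the Lipschitz constant of $\mu\gamma$ on a component of $U_k$ is at most $\sup_{j\ge k}|\mu(\xi_j)|$, which tends to zero. Hence $\partial(\mu\gamma)(t)=\{0\}$ for $t\in N$.

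Put $f(s,y)=\gamma(s)+y$. Every operator in any generalised Jacobian of $f$ sends $(0,y)$ to $y$, so (RRC) holds. Let $a=(t,\bar y)$ with $t\in N$, and put $h(s,y)=\|y-\bar y\|-s$.

If $(s,y)$ is feasible for $b=f(a)$ and $s>t$, then (8) gives $\|y-\bar y\|\ge s-t$, so $h(s,y)\ge h(a)$. For $s\le t$ this inequality is immediate. Thus $a$ is a solution. However, for every $\mu\in Y'$, every element of $\partial h(a)+\partial(\mu f)(a)$ has first component $-1$. □

It remains to show that Theorem 2(c) needs the failure of (S3). The value function
$$V(b)=\inf\{h(x):x\in C,\ b-f(x)\in S\}$$
need not be lower semi-continuous. It is, however, monotone: $V(b+s)\le V(b)$ for $s\in S$. Clarke [5] used monotonicity for finitely many inequalities. Here we combine it with an ordering argument of Brézis-Browder type [4].

**THEOREM 5.** *Assume (S3). Let $f$ be locally compactly Lipschitzian, and let $V$ be finite on an open set $U\subseteq Y$. For a dense set of $b\in U$, every global solution of $(\mathrm P_b)$ satisfies the Fritz John conditions, and satisfies the KKT conditions if (RRC) holds there.*

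**PROOF:** Put $Y_0=S-S$ and let $E$ be a finite dimensional algebraic complement of $Y_0$. The set $D=(S\cap B)-(S\cap B)$ is weakly compact and convex, and $D+(E\cap B)$ is absorbing. The latter set therefore contains a ball $\kappa^{-1}B$, whence $Y_0\cap\kappa^{-1}B\subseteq D$. It follows that $Y_0$ is closed. It also follows that for each $y\in Y_0$ there is $y^+\in S$ with
$$y^+-y\in S,\qquad\|y^+\|\le\kappa\|y\|.$$

Fix $b_0\in U$. We claim that $V$ is bounded below on $W=b_0+2r(B\cap Y_0)$ for all sufficiently small $r>0$. Otherwise there are $y_k\in Y_0$ with $V(b_0+y_k)\to-\infty$ and with $\sum\|y_k\|$ so small that $b^*=b_0+\sum y_k^+\in U$. Monotonicity gives $V(b^*)\le V(b_0+y_k)$ for all $k$, which is impossible.

Fix such an $r$ with $W\subseteq U$, and choose $L>0$ with $V(b_0)-\inf_WV<Lr$. Order $W$ by writing $b\preceq b'$ when
$$b'-b\in S\quad\text{and}\quad V(b')+L\|b'-b\|\le V(b).$$
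Choose successively $b_{k+1}\succeq b_k$ with $V(b_{k+1})\le\inf\{V(b'):b'\succeq b_k\}+2^{-k}$. Since $V$ is bounded below on $W$, the sequence converges to some $b\in W$. As $S$ is closed, $b-b_j\in S$ for all $j$. So for $j\ge k$,
$$V(b)\le V(b_j)\le V(b_k)-L\|b_j-b_k\|.$$
Thus $b\succeq b_k$ for every $k$, and in particular $\|b-b_0\|<r$.

If $b'\succeq b$, then $V(b')\ge V(b_{k+1})-2^{-k}\ge V(b)-2^{-k}$ for all $k$, which forces $b'=b$. Hence $V(b+s)\ge V(b)-L\|s\|$ for $s\in S\cap rB$. By monotonicity,
$$V(b+y)\ge V(b+y^+)\ge V(b)-L\kappa\|y\|\qquad(y\in Y_0,\ \|y\|\le r/\kappa).\tag{9}$$
Since $b_0$ is arbitrary and $r$ is arbitrarily small, the points $b$ obtained in this way are dense in $U$.

Let $a$ be a global solution of $(\mathrm P_b)$. The closed convex cone
$$\tilde S=\{(y,t)\in Y_0\times\mathbb R:\operatorname{dist}(y,S)\le t\}$$
satisfies (S2) in $Y\times\mathbb R$, since $\tilde S+(E\times\mathbb R)=Y\times\mathbb R$. If $x\in C$ and $(b-f(x),t)\in\tilde S$, then $x$ is feasible for $(\mathrm P_{b+y})$ for some $y\in Y_0$ with $\|y\|\le t$. By (9), $(a,0)$ is therefore a local solution of
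$$\text{Minimise }h(x)+L\kappa t\quad\text{subject to}\quad(b,0)-(f(x),-t)\in\tilde S,\ x\in C.$$

The mapping $(x,t)\mapsto(f(x),-t)$ has weak\* closed subgradients because $f$ does. Theorem 3 gives nonzero Fritz John multipliers $(\tau,\lambda,\sigma)$ for this problem. Since $S\times\{0\}\subseteq\tilde S$, we have $\lambda\in S^*$. The $t$-component of the multiplier rule reads $\sigma=\tau L\kappa$, so $(\tau,\lambda)\ne0$. The $x$-component and the complementarity condition give (5). Under (RRC) we have $\tau>0$, as in Theorem 3. □

**CONCLUSION.** For separable $X$, separable reflexive $Y$ and closed convex $C$, the reach of the generalised Robinson condition is determined by the cone.

- It yields multipliers at local solutions for all locally Lipschitz constraints exactly when (S1) holds.
- It does so for all locally compactly Lipschitzian constraints exactly when (S2) holds. Otherwise it can fail to do so at every point of the space.
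- Consider locally compactly Lipschitzian programmes which are solvable for every right-hand side and satisfy (RRC) at their solutions. These always have multipliers for a dense set of right-hand sides exactly when (S3) holds. Otherwise they may have multipliers for none.
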